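\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BinRel}{\operatorname{BinRel}}
\newcommand{\lsum}{\ell^{@p}_{\mathrm{sum}}}
\newcommand{\lprec}{\ell^{@p}_{\mathrm{prec}}}
\newcommand{\Nb}{N_{\mathrm{batch}}}
\newcommand{\Non}{N_{\mathrm{online}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
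\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Characterizing the Learnability of Multilabel Ranking by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raman, Subedi, and Tewari showed that, for two large families of ranking losses, a class of multilabel rankers is learnable exactly when certain binary classes derived from it are learnable. We give a short proof of their full theorem, in both the batch and online settings. Any learner yields a cover of subexponential size, and any such cover yields a learner. These two facts prove both directions of the theorem, without any combinatorial dimension.
\end{abstract}

\section{Introduction}

In \emph{multilabel ranking}, a learner sees an instance and orders $K$ fixed labels from most to least relevant, as when topics are ranked for a document \citep{SS00}. The feedback is a vector of relevance scores rather than a ranking, and many different losses are used to compare the two. \citet{RST23} determined which hypothesis classes can be learned in this model. To a class $\Hcal$ of rankers they attach binary classes $\Hcal_i^j$, which record whether label $i$ is placed among the first $j$. For two broad families of losses, they proved that $\Hcal$ is learnable if and only if the relevant classes $\Hcal_i^j$ are. This holds in both the batch and online settings.

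Their proof, the only complete one we know of, is a series of reductions between learners. In the batch setting, it bounds the Rademacher complexity of a reference loss using contraction and VC theory. It then passes to the other losses by the realizable-to-agnostic conversion of \citet{HKLM22}, and adapts that conversion again for necessity. In the online setting, each direction has its own experts, which are updated on a random subsample of the rounds. The analysis uses importance weighting, a concave majorant of the regret, and a reduction from adaptive to oblivious adversaries.

Similar reductions to coordinates are known for multiclass and multioutput problems \citep{BCHL95,RST24}. One could treat the set of top-ranked labels as a single label and appeal to those results. That would move the work into their proofs, which rest on shattering arguments or on the conversions just described. More recently, \citet{TTT25} characterized batch learnability for many $\{0,1\}$-valued losses by a generalized Natarajan dimension. Their application to ranking uses the theorem of \citet{RST23} to reach the remaining losses in each family.

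In this paper, we prove the theorem directly. Call a class \emph{small} if its predictions on $T$ instances can be reproduced exactly by $e^{o(T)}$ experts. The proof has three parts.
\begin{itemize}
\itemsep0em
\item Pointwise combinations of small classes are small. This lets us pass between rankings and bits.
\item A small class is learnable under every loss. This is immediate from the textbook guarantees for empirical risk minimization and exponential weights, the only results that the proof quotes. The original proof uses both tools as well.
\item If a class is learnable, then the part of its output that the loss can test forms a small class. The reason is that a learner makes few mistakes, and there are few ways to correct few mistakes.
\end{itemize}
The main simplification is that these statements apply equally to a ranking loss and to the 0-1 loss. Sufficiency and necessity thus become one argument, run in opposite directions. Since the covers are exact, we need no triangle-type inequality for the loss and no detour through the learnability of a reference loss. Since the experts are deterministic, we need no subsampling, and adaptive adversaries cost nothing extra. Since subexponential size is enough, we need no shattering argument, Sauer-type lemma, or Standard Optimal Algorithm.

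The individual devices are known, and our contribution is the short route through them. Subexponential growth as a criterion for uniform convergence is due to \citet{VC71}. Running a batch learner on all possible samples to obtain a cover goes back to \citet{BI91}, and is central in \citet{HKLM22}. Experts that overrule a learner at guessed rounds come from \citet{BPS09}, and for several labels from \citet{DSBS15}. Derandomizing a learner at the cost of twice the mistakes is standard; see \citet{FHMM23}. Products of covers are used by \citet{Dud78} and \citet{GGKM21}. \citet[Remark~9.10]{ABDMNY21} point out that batch and online covers differ in whether they may depend on the instance sequence. Finally, using the indicator of the top $j$ labels as feedback is an idea of \citet{RST23}.

\section{Preliminaries and Notation}\label{sec:prelim}

We treat ranking and binary classification together. A learning problem consists of an instance space $\Xcal$, a finite prediction space $\Zcal$, a finite target space $\Ycal$, a nonempty class $\Fcal\subseteq\Zcal^{\Xcal}$, and a loss $\ell:\Zcal\times\Ycal\to\mathbb{R}_{\ge0}$. By finiteness, we can fix $a\in(0,1]$ and $M>0$ such that all nonzero values of $\ell$ lie in $[a,M]$. We write $[T]=\{1,\dots,T\}$, $x_{1:t}=(x_1,\dots,x_t)$, and $\phi\circ\Fcal=\{\phi\circ f:f\in\Fcal\}$. The usual measurability assumptions of PAC learning are left implicit.

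\medskip\noindent\textbf{Ranking Hypotheses.}
For ranking, $\Zcal$ is the set $\Scal_K$ of permutations of $[K]$, and $\Ycal=\{0,\dots,B\}^K$ with $B\ge1$. Label $i$ has rank $\pi_i$ under $\pi\in\Scal_K$ and relevance $y^i$ under $y\in\Ycal$. Put
\[
\pi_i^j=\ind\{\pi_i\le j\},\qquad \BinRel(\pi,j)=(\pi_1^j,\dots,\pi_K^j)\in\Ycal .
\]
For $\Hcal\subseteq\Scal_K^{\Xcal}$, let $h_i^j(x)=(h(x))_i^j$ and $\Hcal_i^j=\{h_i^j:h\in\Hcal\}$. These binary classes are learned with $\Zcal=\Ycal=\{0,1\}$ and the 0-1 loss $\ind\{z\ne y\}$.

\medskip\noindent\textbf{Batch Learnability.}
The risk of $g:\Xcal\to\Zcal$ under a distribution $\Dcal$ on $\Xcal\times\Ycal$ is $L_{\Dcal}(g)=\expect_{\Dcal}[\ell(g(x),y)]$. Its excess risk is $L_{\Dcal}(g)-\inf_{f\in\Fcal}L_{\Dcal}(f)$.

\begin{definition}[Agnostic PAC Learnability]\label{def:batch}
The class $\Fcal$ is agnostic PAC learnable w.r.t.\ $\ell$ if there are a map $\Acal$ from samples to $\Zcal^{\Xcal}$ and integers $m(\epsilon,\delta)$, for $\epsilon,\delta\in(0,1)$, such that the following holds. For all $\Dcal$ and all $n\ge m(\epsilon,\delta)$, the excess risk of $\Acal(S)$ is at most $\epsilon$ with probability at least $1-\delta$ over $S\sim\Dcal^n$.
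\end{definition}

\noindent\textbf{Online Learnability.}
The online game lasts $T$ rounds. In round $t$, an adversary who knows the past commits to $(x_t,y_t)\in\Xcal\times\Ycal$. The learner sees $x_t$, predicts $z_t\in\Zcal$, possibly at random, and then sees $y_t$.

\begin{definition}[Agnostic Online Learnability]\label{def:online}
The class $\Fcal$ is agnostic online learnable w.r.t.\ $\ell$ if there are a learner and a nondecreasing function $R(T)=o(T)$ such that, for every $T$ and every adversary,
\[
\expect\left[\sum_{t=1}^T\ell(z_t,y_t)-\inf_{f\in\Fcal}\sum_{t=1}^T\ell(f(x_t),y_t)\right]\le R(T).
\]
\end{definition}

As in \citet{RST23}, the online learner may be told $T$. Appendix~\ref{app:conv} shows that nothing changes if $T$ is withheld, or if batch learners may be randomized.

\medskip\noindent\textbf{Covers.}
An \emph{expert} for horizon $T$ is a function $E$ that assigns a prediction $E(x_{1:t})\in\Zcal$ to each sequence of $t\in[T]$ instances. A set $\Ecal$ of experts \emph{covers $\Fcal$ on} $x_{1:T}$ if, for each $f\in\Fcal$, some $E\in\Ecal$ satisfies $E(x_{1:t})=f(x_t)$ for all $t\in[T]$.

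\begin{definition}[Small Classes]\label{def:small}
Let $\Nb(\Fcal,T)$ be the least $N$ such that, on every $x_{1:T}$, some set of at most $N$ experts covers $\Fcal$. Let $\Non(\Fcal,T)$ be the least $N$ such that some set of at most $N$ experts covers $\Fcal$ on every $x_{1:T}$. We call $\Fcal$ \emph{batch-small} if $\ln\Nb(\Fcal,T)=o(T)$, and \emph{online-small} if $\ln\Non(\Fcal,T)=o(T)$.
\end{definition}

Both numbers are nondecreasing in $T$ and at most $|\Zcal|^T$. The first is the usual growth function, that is, the maximum over $x_{1:T}$ of the number of vectors $(f(x_1),\dots,f(x_T))$ with $f\in\Fcal$.

\begin{lemma}\label{lem:closure}
Let $\Fcal_s\subseteq\Zcal_s^{\Xcal}$ for $s\in[r]$, and let $\psi:\Zcal_1\times\dots\times\Zcal_r\to\Zcal$. Suppose that every $f\in\Fcal$ has the form $x\mapsto\psi(f_1(x),\dots,f_r(x))$ with $f_s\in\Fcal_s$. Then $N(\Fcal,T)\le\prod_sN(\Fcal_s,T)$ for $N=\Nb$ and for $N=\Non$. In particular, if all $\Fcal_s$ are batch-small, or all are online-small, then so is $\Fcal$.
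\end{lemma}

\begin{proof}
If each $\Ecal_s$ covers $\Fcal_s$ on a sequence, then $\{\psi(E_1,\dots,E_r):E_s\in\Ecal_s\}$ covers $\Fcal$ on that sequence.
\end{proof}

\noindent\textbf{Patches.}
A \emph{patch} is a partial function $u$ from $[T]$ to $\Ycal$, which we use as a list of corrections. Its size $|u|$ is the number of rounds at which it is defined. For $\epsilon\in(0,1)$,
\begin{equation}\label{eq:patch}
\#\{u:|u|\le\epsilon T\}\;\le\;\sum_u\epsilon^{|u|-\epsilon T}\;=\;\epsilon^{-\epsilon T}(1+\epsilon|\Ycal|)^T\;\le\;e^{\gamma(\epsilon)T},
\end{equation}
where $\gamma(\epsilon)=\epsilon\ln(1/\epsilon)+\epsilon|\Ycal|$ tends to $0$ with $\epsilon$.

\section{Ranking Loss Families}\label{sec:loss}

Fix a cutoff $p\in[K]$. The two reference losses of \citet{RST23} are
\[
\lsum(\pi,y)=\sum_{i=1}^K\min(\pi_i,p+1)\,y^i-C_y,
\qquad
\lprec(\pi,y)=C'_y-\sum_{i=1}^K\pi_i^p\,y^i,
\]
where the constants $C_y$ and $C'_y$ make the minimum over $\pi$ equal to $0$. Each comes with a set of thresholds:
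\[
J=[p]\ \text{ for }\lsum,\qquad\qquad J=\{p\}\ \text{ for }\lprec .
\]
For either reference loss $\ell_0$, the family $\Lcal(\ell_0)$ consists of the losses $\ell:\Scal_K\times\Ycal\to\mathbb{R}_{\ge0}$ with two properties.
\begin{enumerate}
\itemsep0em
\item[(L1)] $\ell(\pi,y)=0$ if and only if $\ell_0(\pi,y)=0$.
\item[(L2)] $\ell(\pi,y)$ depends on $\pi$ only through the bits $\pi_i^j$ with $(i,j)\in[K]\times J$.
\end{enumerate}
In their terminology, (L2) is invariance under $[p]$-equivalence or $p$-equivalence, respectively. We will use (L1) only to obtain the following property.

\begin{definition}[Probe]\label{def:probe}
A map $\phi:\Zcal\to\Ycal$ is a \emph{probe} for $\ell$ if, for all $z,z'\in\Zcal$, we have $\ell(z',\phi(z))=0$ exactly when $\phi(z')=\phi(z)$.
\end{definition}

Thus a probe satisfies
\begin{equation}\label{eq:probe}
\ell(z,\phi(z))=0\qquad\text{and}\qquad\ell(z',\phi(z))\ge a\,\ind\{\phi(z')\ne\phi(z)\}.
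\end{equation}
The identity map is a probe for the 0-1 loss. Ranking losses have a probe for each threshold.

\begin{lemma}\label{lem:probe}
If $\ell$ belongs to either family and $j\in J$, then $\BinRel(\cdot,j)$ is a probe for $\ell$.
\end{lemma}

\begin{proof}
The vector $y=\BinRel(\pi,j)$ is the indicator of a set $I$ of $j$ labels. By (L1), it is enough to show that $\sigma\in\Scal_K$ minimizes $\ell_0(\cdot,y)$ exactly when it puts $I$ in the first $j$ positions. For $\lprec$ this is clear, since $j=p$ and $\sum_i\sigma_i^py^i$ counts the labels of $I$ in those positions. For $\lsum$, let $r_1<\dots<r_j$ be the ranks that $\sigma$ gives to $I$. For $s\le j\le p$, we have $\min(r_s,p+1)\ge s$, with equality if and only if $r_s=s$. Summing over $s$ gives the claim.
\end{proof}

\section{Batch Multilabel Ranking}\label{sec:batch}

The following statement comprises Theorems~4.1 and~4.2 of \citet{RST23}.

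\begin{theorem}\label{thm:batch}
Let $\ell\in\Lcal(\lsum)$ and $J=[p]$, or let $\ell\in\Lcal(\lprec)$ and $J=\{p\}$. Then $\Hcal\subseteq\Scal_K^{\Xcal}$ is agnostic PAC learnable w.r.t.\ $\ell$ if and only if every $\Hcal_i^j$ with $(i,j)\in[K]\times J$ is agnostic PAC learnable w.r.t.\ the 0-1 loss.
\end{theorem}

We derive it from two lemmas about an arbitrary learning problem, in the sense of Section~\ref{sec:prelim}. The first turns a cover into a learner, and the second turns a learner into a cover. For the first, recall what symmetrization and Massart's lemma give for Empirical Risk Minimization (ERM) \citep[Theorem~26.3 and Lemma~26.8]{SB14}.

\begin{proposition}[ERM Guarantee]\label{prop:erm}
Suppose that $\ell$ takes values in $[0,M]$ and that, on every sample of size $n$, there are at most $N$ distinct vectors $(\ell(f(x_t),y_t))_{t\in[n]}$ with $f\in\Fcal$. Then, under every distribution, ERM over $\Fcal$ on $n$ examples has expected excess risk at most $2M\sqrt{2\ln(N)/n}$.
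\end{proposition}

\begin{lemma}\label{lem:batch_learn}
A batch-small class is agnostic PAC learnable w.r.t.\ every loss.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:erm} applies with $N=\Nb(\Fcal,n)$, and its bound tends to $0$. Choose $m(\epsilon,\delta)$ so that the bound is at most $\epsilon\delta$ for all $n\ge m(\epsilon,\delta)$. The excess risk of ERM is nonnegative, so Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:batch_cover}
If $\Fcal$ is agnostic PAC learnable w.r.t.\ $\ell$ and $\phi$ is a probe for $\ell$, then $\phi\circ\Fcal$ is batch-small.
\end{lemma}

\begin{proof}
Let $\Acal$ be the learner. Fix $\epsilon\in(0,1)$, put $m=m(a\epsilon,1/2)$, and fix $x_{1:T}$. We count the vectors $y_{1:T}$ given by $y_t=\phi(f(x_t))$ for some $f\in\Fcal$.

For such a vector, let $\Dcal$ be the law of $(x_t,y_t)$ with $t$ uniform in $[T]$. By \eqref{eq:probe}, $L_{\Dcal}(f)=0$. Hence there is at least one sample $S\in(\{x_1,\dots,x_T\}\times\Ycal)^m$ for which $g=\Acal(S)$ has $L_{\Dcal}(g)\le a\epsilon$. By \eqref{eq:probe} again, $\phi(g(x_t))\ne y_t$ for at most $\epsilon T$ indices $t$. So $y_{1:T}$ is determined by $S$ and a patch of size at most $\epsilon T$, and \eqref{eq:patch} gives
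\[
\Nb(\phi\circ\Fcal,T)\le(T|\Ycal|)^m\,e^{\gamma(\epsilon)T}.
\]
As $m$ does not depend on $T$, we get $\limsup_T\frac1T\ln\Nb(\phi\circ\Fcal,T)\le\gamma(\epsilon)$. Now let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Here ``small'' means batch-small and ``learnable'' means agnostic PAC learnable.

\textbf{Sufficiency.} Suppose that $\Hcal_i^j$ is learnable for all $(i,j)\in[K]\times J$. Each of these classes is small, by Lemma~\ref{lem:batch_cover} with the identity probe. Choose $\psi:\{0,1\}^{[K]\times J}\to\Scal_K$ that sends each bit array to a ranking with those bits, whenever one exists. For $h\in\Hcal$, put $h'(x)=\psi\big((h_i^j(x))_{i,j}\big)$. The class $\Hcal'=\{h':h\in\Hcal\}$ is small by Lemma~\ref{lem:closure}, and hence learnable w.r.t.\ $\ell$ by Lemma~\ref{lem:batch_learn}. By (L2), $h$ and $h'$ have the same loss on every example. So a learner for $\Hcal'$ is also a learner for $\Hcal$.

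\textbf{Necessity.} Suppose that $\Hcal$ is learnable w.r.t.\ $\ell$. Fix $(i,j)\in[K]\times J$ and let $\phi=\BinRel(\cdot,j)$. The class $\phi\circ\Hcal$ is small by Lemmas~\ref{lem:probe} and~\ref{lem:batch_cover}. Its $i$th coordinate $\Hcal_i^j$ is small by Lemma~\ref{lem:closure}, and hence learnable w.r.t.\ the 0-1 loss by Lemma~\ref{lem:batch_learn}.
\end{proof}

\section{Online Multilabel Ranking}\label{sec:online}

The next statement comprises Theorems~5.1 and~5.2 of \citet{RST23}.

\begin{theorem}\label{thm:online}
Let $\ell\in\Lcal(\lsum)$ and $J=[p]$, or let $\ell\in\Lcal(\lprec)$ and $J=\{p\}$. Then $\Hcal\subseteq\Scal_K^{\Xcal}$ is agnostic online learnable w.r.t.\ $\ell$ if and only if every $\Hcal_i^j$ with $(i,j)\in[K]\times J$ is agnostic online learnable w.r.t.\ the 0-1 loss.
\end{theorem}

We only need online versions of Lemmas~\ref{lem:batch_learn} and~\ref{lem:batch_cover}. Exponential weights takes the place of ERM \citep[Theorem~2.2]{CL06}.

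\begin{proposition}[Exponential Weights Guarantee]\label{prop:ew}
Given $T$, $M$, and a finite nonempty set $\Ecal$, there is a rule that computes a probability vector $w_t$ on $\Ecal$ from $c_1,\dots,c_{t-1}$ such that, for all cost vectors $c_1,\dots,c_T\in[0,M]^{\Ecal}$,
\[
\sum_{t=1}^T\langle w_t,c_t\rangle\le\min_{E\in\Ecal}\sum_{t=1}^Tc_t(E)+M\sqrt{\tfrac T2\ln|\Ecal|}.
\]
\end{proposition}

\begin{lemma}\label{lem:online_learn}
An online-small class is agnostic online learnable w.r.t.\ every loss.
\end{lemma}

\begin{proof}
Take a set $\Ecal$ of $\Non(\Fcal,T)$ experts that covers $\Fcal$ on every sequence, and use the costs $c_t(E)=\ell(E(x_{1:t}),y_t)$. In round $t$, draw $E\sim w_t$ and predict $E(x_{1:t})$. The adversary commits to $(x_t,y_t)$ before this draw, so the conditional expected loss is $\langle w_t,c_t\rangle$. On whichever stream is realized, the cover gives $\min_E\sum_tc_t(E)\le\inf_f\sum_t\ell(f(x_t),y_t)$. Taking expectations in Proposition~\ref{prop:ew}, we may therefore set $R(T)=M\sqrt{(T/2)\ln\Non(\Fcal,T)}=o(T)$.
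\end{proof}

\begin{lemma}\label{lem:online_cover}
If $\Fcal$ is agnostic online learnable w.r.t.\ $\ell$ and $\phi$ is a probe for $\ell$, then $\phi\circ\Fcal$ is online-small.
\end{lemma}

\begin{proof}
Let the learner have regret bound $R$. Fix $\epsilon\in(0,1)$ and any $T$ so large that $2R(T)/a\le\epsilon T$.

\textbf{The experts.} Let $V(x_{1:t},y_{1:t-1})\in\Ycal$ be the most probable value of $\phi(z_t)$ when the learner is run on the fixed inputs $x_{1:t}$ and $y_{1:t-1}$. Ties are broken by a fixed order on $\Ycal$, so $V$ is a deterministic function. For each patch $u$ of size at most $\epsilon T$, define an expert recursively by $E_u(x_{1:t})=v_t$, where
\[
v_t=\begin{cases}
u(t)&\text{if $u(t)$ is defined,}\\
V(x_{1:t},v_{1:t-1})&\text{otherwise.}
\end{cases}
\]

\textbf{The covering property.} Fix $f\in\Fcal$ and $x_{1:T}$, and run the learner on the stream with targets $y_t=\phi(f(x_t))$. Let $W=\{t:V(x_{1:t},y_{1:t-1})\ne y_t\}$. For $t\in W$, some other value of $\phi(z_t)$ is at least as probable as $y_t$, so $\prob[\phi(z_t)\ne y_t]\ge1/2$. By \eqref{eq:probe}, $f$ has zero loss on this stream, and
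\[
\frac a2\,|W|\;\le\;a\sum_{t=1}^T\prob[\phi(z_t)\ne y_t]\;\le\;\expect\left[\sum_{t=1}^T\ell(z_t,y_t)\right]\;\le\;R(T).
\]
Thus the patch given by $u(t)=y_t$ for $t\in W$ has size at most $\epsilon T$. For this patch, induction on $t$ gives $v_t=y_t$ in every round.

The experts therefore cover $\phi\circ\Fcal$ on every sequence. By \eqref{eq:patch}, $\frac1T\ln\Non(\phi\circ\Fcal,T)\le\gamma(\epsilon)$ for all large $T$. Now let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The proof of Theorem~\ref{thm:batch} applies word for word. Read ``small'' and ``learnable'' in the online sense, and use Lemmas~\ref{lem:online_learn} and~\ref{lem:online_cover} in place of Lemmas~\ref{lem:batch_learn} and~\ref{lem:batch_cover}.
\end{proof}

\section{Discussion}

We have derived the characterization of \citet{RST23} by passing from learners to covers and back. Rankings entered the argument only through (L2) and Lemma~\ref{lem:probe}, which together say that the loss depends on a prediction only through finitely many probes.

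Although the proof uses no dimension, known bounds on covers make it quantitative. A binary class of VC dimension $d$ has $\Nb\le(T+1)^d$ \citep{Sau72}, and one of Littlestone dimension $d$ has $\Non\le(T+1)^d$ \citep{BPS09}. Let $d_{\mathrm{VC}}$ and $d_{\mathrm{L}}$ be the sums of these dimensions over the classes $\Hcal_i^j$ with $(i,j)\in[K]\times J$. For every loss in either family, the sufficiency argument then bounds the expected excess risk and the regret by
\[
2M\sqrt{\frac{2\,d_{\mathrm{VC}}\ln(n+1)}{n}}
\qquad\text{and}\qquad
M\sqrt{\frac{d_{\mathrm{L}}\,T\ln(T+1)}{2}},
\]
respectively. Neither bound involves $a$. For comparison, the regret bound in the original proof has order $T^{2/3}$ at its best subsampling rate. We do not claim that the bounds above are tight, or that the learners are computationally efficient.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{ABDMNY21}
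N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev.
Adversarial laws of large numbers and optimal regret in online classification.
In \emph{STOC}, 2021. arXiv:2101.09054.

\bibitem[Ben-David et~al.(1995)]{BCHL95}
S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long.
Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions.
\emph{Journal of Computer and System Sciences}, 50(1):74--86, 1995.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[Benedek and Itai(1991)]{BI91}
G.~M. Benedek and A.~Itai.
Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

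\bibitem[Daniely et~al.(2015)]{DSBS15}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Dudley(1978)]{Dud78}
R.~M. Dudley.
Central limit theorems for empirical measures.
\emph{Annals of Probability}, 6(6):899--929, 1978.

\bibitem[Filmus et~al.(2023)]{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone dimension.
In \emph{COLT}, 2023. arXiv:2302.13849.

\bibitem[Ghazi et~al.(2021)]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
Near-tight closure bounds for Littlestone and threshold dimensions.
In \emph{ALT}, 2021. arXiv:2007.03668.

\bibitem[Hopkins et~al.(2022)]{HKLM22}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan.
Realizable learning is all you need.
In \emph{COLT}, 2022.

\bibitem[Raman et~al.(2023)]{RST23}
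V.~Raman, U.~Subedi, and A.~Tewari.
On the learnability of multilabel ranking.
In \emph{NeurIPS}, 2023. arXiv:2304.03337. Theorem numbers refer to the arXiv version.

\bibitem[Raman et~al.(2024)]{RST24}
V.~Raman, U.~Subedi, and A.~Tewari.
A characterization of multioutput learnability.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2301.02729.

\bibitem[Sauer(1972)]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Schapire and Singer(2000)]{SS00}
R.~E. Schapire and Y.~Singer.
BoosTexter: A boosting-based system for text categorization.
\emph{Machine Learning}, 39:135--168, 2000.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Trauger et~al.(2025)]{TTT25}
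J.~Trauger, T.~Trauger, and A.~Tewari.
Characterizing the multiclass learnability of forgiving 0-1 loss functions.
arXiv:2510.08382, 2025.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\end{thebibliography}

\appendix

\section{Remarks on the Definitions}\label{app:conv}

These remarks are not needed for the proofs above.

\medskip\noindent\textbf{Randomized Batch Learners.}
Lemma~\ref{lem:batch_cover} remains true if $\Acal$ uses a random seed. For each vector $y_{1:T}$ counted in its proof, a suitable sample $S$ exists with probability at least $1/2$ over the seed. Some fixed seed therefore serves at least half of these vectors, and the bound on $\Nb$ at most doubles.

\medskip\noindent\textbf{Unknown Horizon.}
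If $T$ is withheld, restart the learner of Lemma~\ref{lem:online_learn} on consecutive blocks of lengths $1,2,4,\dots$. Its bound also holds on an unfinished block, as one sees by padding that block with arbitrary instances and zero cost vectors. The regret after $T$ rounds is thus at most $\sum_{k:\,2^k\le T}R(2^k)=o(T)$.

\medskip\noindent\textbf{Nonnegativity.}
\citet{RST23} display their families as sets of real-valued functions, while their Definition~1 and their proofs take losses to be nonnegative. We follow the latter convention, without which the theorems are false. Indeed, let $p=1$ and $K\ge2$, and reverse the sign of $\lprec(\pi,y)$ whenever $\pi_1=1$. This preserves (L1) and (L2), but ranking label $1$ first is now optimal on every example, so every class becomes learnable.

\end{document}
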